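# A DIMENSION-FREE SUPREMUM RULE FOR LIPSCHITZIAN FUNCTIONS ON SUPERREFLEXIVE SPACES AND ITS APPLICATIONS TO INFINITE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be the supremum of an arbitrary family of $K$-Lipschitzian, possibly nonconvex, functions on a Hilbert space. Suppose that a subgradient inequality for $f$ holds on a ball of radius $r$ with tolerance at most $K$. We prove that, for every $k$, it passes to the mean of $k$ almost active members of the family. The tolerance grows by at most $10K/\sqrt k$, and the new inequality holds on a nearby ball of radius $2^{-13k}r$. In infinite dimensions neither the order $k^{-1/2}$ nor the exponential loss of radius can be improved. A Banach space admits such a rule, with both the number of functions and the loss of radius depending only on the accuracy, if and only if it is superreflexive. In spaces uniformly convex of power type we deduce a dimension-free Helly theorem for metric regularity of infinite Lipschitzian systems, as well as approximate multiplier rules with a prescribed number of constraints.

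## 1 Introduction

We consider programs of the form

$$\text{minimize }\varphi(x)\quad\text{subject to}\quad f_t(x)\le0,\quad t\in T,\tag{1.1}$$

on a Banach space $X$, where $T$ is an arbitrary set and the functions $f_t$ are Lipschitzian with a common rank $K>0$. Such a program is called *semi-infinite* if $\dim X<\infty$ and *infinite* otherwise. Its feasible set is a sublevel set of the *supremum function*

$$f(x):=\sup\{f_t(x)\mid t\in T\}.\tag{1.2}$$

Optimality conditions and stability criteria for (1.1) thus rest on rules that express subgradients of $f$ through the functions with *almost active* indices

$$T_\delta(\bar x):=\{t\in T\mid f_t(\bar x)\ge f(\bar x)-\delta\}.$$

The purpose of such a rule is to replace infinitely many constraints by a few. We ask how many are needed.

For convex data there are exact subdifferential formulas; see [8] and, recently, [7]. In $\mathbb R^n$, Helly's theorem reduces convex minimax problems to $n+1$ functions [14]. For linear data on a Hilbert space the dimension can be traded for a small error. By Maurey's lemma [21], each convex combination of vectors of norm at most $K$ lies within $K/\sqrt k$ of the mean of $k$ of them. Related dimension-free theorems of convex geometry appear in [1, 9].

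For nonconvex data, Mordukhovich and Nghia [17, Theorem 3.1], building on Borwein and Zhu [4], proved the following rule in Asplund spaces. Let $x^*$ be a regular subgradient of $f$ at $\bar x$, let $\delta>0$, and let $V^*$ be a weak* neighborhood of the origin. Then

$$x^*\in\sum_{t\in T_\delta(\bar x)}\lambda_t\,\partial f_t(\hat x)+V^*\tag{1.3}$$

for some $\hat x$ within $\delta$ of $\bar x$ and some finitely supported convex weights $\lambda_t$. Moreover, the functions with $\lambda_t>0$ have equal values at $\hat x$. Pérez-Aros [19] obtained rules of this kind for lower semicontinuous families.

The proof of (1.3) passes to a finite-dimensional subspace determined by $V^*$ and takes a finite subcover. Consequently the error is small only in the weak* sense, and the number of indices is not bounded independently of $V^*$. Nothing is said about the size of a ball on which a subgradient inequality holds.

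We obtain explicit control of all three quantities. Suppose that $X$ is a Hilbert space, that $0\le\varepsilon\le K$, and that

$$f(x)\ge f(\bar x)+\langle x^*,x-\bar x\rangle-\varepsilon\|x-\bar x\|\quad\text{whenever }\|x-\bar x\|\le r.$$

For every $k$, Theorem 3.2 provides indices $t_1,\dots,t_k\in T_{Kr}(\bar x)$ and a point $\hat x$ within $r/2$ of $\bar x$ such that $g:=\frac1k\sum_if_{t_i}$ satisfies

$$g(x)\ge g(\hat x)+\langle x^*,x-\hat x\rangle-\sqrt{\varepsilon^2+\frac{100K^2}{k}}\,\|x-\hat x\|\quad\text{whenever }\|x-\hat x\|\le2^{-13k}r.\tag{1.4}$$

This is an inequality for the mean itself. For nonconvex functions it is stronger than a statement about a sum of separate subgradients, because the sum rule cannot be reversed. In particular, it cannot be obtained by applying Maurey's lemma to (1.3).

We also determine how far such a rule can go. In an infinite-dimensional Hilbert space, the best error attainable with $k$ functions on a ball of radius $\rho r$, $0<\rho\le1/2$, has the exact order

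$$K\big/\sqrt{\min\{k,\log_2(1/\rho)\}}.$$

In a general Banach space the best error can be made arbitrarily small exactly when the space is superreflexive. Otherwise it is at least $K/24$ for all $k$ and $\rho$. This is a nonconvex phenomenon, since affine families admit such a rule on a strictly larger class of spaces.

The proof replaces $f$ by members of the family in $k$ equal portions, as in greedy proofs of Maurey's lemma (see [9]). The difficulty is to show, without any differentiability, that one replacement has a cost of higher order in its size. For this we combine Moreau envelopes with the "fork" argument and the selection of scales used in the study of tree embeddings [5, 12, 13, 15]. Our lower bounds use the tree embeddings of Bourgain [5] and Matoušek [15].

Section 2 collects the background. Section 3 proves the supremum rule, and Section 4 establishes its sharpness and the characterization of superreflexivity. Section 5 treats metric regularity and multipliers for (1.1). Two auxiliary lemmas are deferred to Section 6.

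Throughout, $X\ne\{0\}$ is a real Banach space with dual $X^*$, and $\mathbb B_r(x)$ is the closed ball with center $x$ and radius $r$. The unit balls of $X$ and $X^*$ are $\mathbb B$ and $\mathbb B^*$, the weak* closure is $\mathrm{cl}^*$, and $\alpha_+:=\max\{\alpha,0\}$. For finitely supported $\lambda\in\mathbb R^T_+$ we write $f_\lambda:=\sum_t\lambda_tf_t$. Given $S\subset T$, the set $\Delta_k(S)$ consists of those $\lambda$ that have sum $1$ and are supported on at most $k$ elements of $S$.

## 2 Basic Definitions and Preliminaries

Let $g\colon X\to(-\infty,\infty]$ be finite at $x$. For $\varepsilon\ge0$ and $r>0$, its set of *$(\varepsilon,r)$-subgradients* at $x$ is

$$\widehat\partial_{\varepsilon,r}g(x):=\big\{x^*\in X^*\ \big|\ g(w)\ge g(x)+\langle x^*,w-x\rangle-\varepsilon\|w-x\|\ \text{ for all }w\in\mathbb B_r(x)\big\}.$$

The *regular (Fréchet) subdifferential* is $\widehat\partial g(x):=\bigcap_{\varepsilon>0}\bigcup_{r>0}\widehat\partial_{\varepsilon,r}g(x)$.

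Now let $X$ be reflexive and $g$ locally Lipschitzian. The *limiting subdifferential* $\partial g(x)$ consists of the weak* limits of sequences $x_n^*\in\widehat\partial g(x_n)$ with $x_n\to x$. For such functions we have the sum rule $\partial(g_1+g_2)(x)\subset\partial g_1(x)+\partial g_2(x)$; see [16, Theorem 3.36]. Together with Fermat's rule it gives

$$\widehat\partial_{\varepsilon,r}g(x)\subset\partial g(x)+\varepsilon\mathbb B^*.\tag{2.1}$$

We freely use the fact that a real Lipschitzian function on a subset of $X$ extends to $X$ with the same rank.

Given $q\ge2$ and $c\in(0,1]$, we call $X$ *$(q,c)$-convex* if

$$\frac{\|u\|^q+\|v\|^q}{2}\ge\Big\|\frac{u+v}2\Big\|^q+c\,\Big\|\frac{u-v}2\Big\|^q\quad\text{for all }u,v\in X.\tag{2.2}$$

We always put $p:=q/(q-1)\in(1,2]$. Hilbert spaces are $(2,1)$-convex. The spaces $L^s$ are $(s,1)$-convex for $2\le s<\infty$ and $(2,s-1)$-convex for $1<s\le2$; see [2].

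A space is *superreflexive* if it has an equivalent uniformly convex norm. Such spaces are reflexive. We need two classical theorems about them.

- **Pisier [20].** Every superreflexive space has an equivalent norm that is $(q,c)$-convex for some $q$ and $c$.
- **James [10].** If $X$ is not superreflexive, then for every $n$ there are $u_1,\dots,u_n\in\mathbb B$ and $u_1^*,\dots,u_n^*\in\mathbb B^*$ with

$$\langle u_i^*,u_j\rangle=\tfrac12\ \text{ for }i\le j,\qquad\langle u_i^*,u_j\rangle=0\ \text{ for }i>j.\tag{2.3}$$

Finally, let $X$ be $(q,c)$-convex. For $\tau>0$ put $\pi_\tau(u):=\|u\|^q/(q\tau^{q-1})$. Inequality (2.2) and Young's inequality then read

$$\pi_\tau(u)+\pi_\tau(v)\ge\pi_{2\tau}(u+v)+c\,\pi_{2\tau}(u-v),\tag{2.4}$$

$$\sigma\|u\|\le\pi_\tau(u)+\tau\sigma^p/p\qquad(\sigma\ge0).\tag{2.5}$$

The *proximal gap* of $g$ at a point $x$ where $g$ is finite is

$$G_\tau(g;x):=\frac p\tau\,\sup_{w\in X}\big\{g(x)-g(w)-\pi_\tau(w-x)\big\}\in[0,\infty].$$

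It is the normalized difference between $g$ and its Moreau envelope of order $q$. By (2.5), if $g(w)\ge g(x)-\sigma\|w-x\|$ for all $w\in X$, then $G_\tau(g;x)\le\sigma^p$ for all $\tau>0$.

## 3 The Dimension-Free Supremum Rule

The argument rests on an alternative. When the proximal parameter is halved, either the gap drops, or there is a nearby point at which every Lipschitzian perturbation affects the gap, to first order, through a single difference quotient.

**Lemma 3.1 (perturbation of the proximal gap).** *Let $X$ be $(q,c)$-convex, let $g\colon X\to(-\infty,\infty]$ be finite at $x$, and let $a\ge0$ and $\tau,\theta>0$ satisfy*

$$G_{2\tau}(g;x)\le a\quad\text{and}\quad G_\tau(g;x)>a-\theta.$$

*Then there is $z\in X$ with $g(z)\le g(x)$ and $\|z-x\|\le3\tau a^{1/q}$ that has the following property. With $y:=2z-x$, every Lipschitzian function $h\colon X\to\mathbb R$ of rank $\ell$ satisfies*

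$$G_\tau(g+h;z)\le a+\theta+2c^{1-p}\ell^p+\frac p\tau\big(h(z)-h(y)\big).\tag{3.1}$$

**Proof.** The second assumption gives a point $z$ with

$$g(z)+\pi_\tau(z-x)\le g(x)-\tau(a-\theta)_+/p.\tag{3.2}$$

(If $a\le\theta$, take $z=x$.) In particular, $g(z)\le g(x)$. The first assumption means that

$$g(w)\ge g(x)-\pi_{2\tau}(w-x)-2\tau a/p\quad\text{for all }w\in X.\tag{3.3}$$

Put $w=z$ in (3.3), and use (3.2) and $\pi_{2\tau}\le\pi_\tau/2$. This gives $\pi_\tau(z-x)\le4\tau a/p$, so that

$$\|z-x\|^q\le4(q-1)\tau^qa\le3^q\tau^qa.$$

Now fix $w\in X$. Subtract (3.3) from (3.2) and apply (2.4) with $u=z-x$ and $v=w-z$, noting that $u-v=y-w$. We obtain

$$\begin{aligned}g(z)-g(w)-\pi_\tau(w-z)&\le\tau(a+\theta)/p+\pi_{2\tau}(w-x)-\pi_\tau(z-x)-\pi_\tau(w-z)\\&\le\tau(a+\theta)/p-c\,\pi_{2\tau}(y-w).\end{aligned}$$

On the other hand, (2.5) with the parameters $2\tau$ and $\sigma=\ell/c$ gives

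$$h(z)-h(w)\le h(z)-h(y)+\ell\|y-w\|\le h(z)-h(y)+c\,\pi_{2\tau}(y-w)+2\tau c^{1-p}\ell^p/p.$$

Adding the two estimates and taking the supremum over $w$ proves (3.1). $\triangle$

For a $(q,c)$-convex space and a rank $K$, we fix the notation

$$\eta_k:=(100/c)^{1/p}\,K\,k^{-1/q},\qquad\rho_k:=c\,2^{-13k}.\tag{3.4}$$

Thus $\eta_k^p=100K^pk^{1-p}/c$. In a Hilbert space, $\eta_k=10K/\sqrt k$ and $\rho_k=2^{-13k}$.

Our main theorem allows an additional function $\varphi$, which may represent a cost or a geometric constraint and does not affect the constants.

**Theorem 3.2 (dimension-free supremum rule).** *Let $X$ be $(q,c)$-convex. Let the functions $f_t$, $t\in T\neq\emptyset$, be Lipschitzian of rank $K$ on $\mathbb B_r(\bar x)$, with $f(\bar x)<\infty$. Let $\varphi\colon X\to(-\infty,\infty]$ be lower semicontinuous and finite at $\bar x$. Suppose that*

$$x^*\in\widehat\partial_{\varepsilon,r}(\varphi+f)(\bar x)\quad\text{with }0\le\varepsilon\le K.$$

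*Then for every $k\in\mathbb N$ there are $t_1,\dots,t_k\in T_{Kr}(\bar x)$, not necessarily distinct, and $\hat x\in\mathbb B_{r/2}(\bar x)$ such that $g:=\varphi+\frac1k\sum_{i=1}^kf_{t_i}$ satisfies*

$$x^*\in\widehat\partial_{\varepsilon',\,\rho_kr}\,g(\hat x)\quad\text{with }\varepsilon':=(\varepsilon^p+\eta_k^p)^{1/p}\le\varepsilon+\eta_k,\tag{3.5}$$

*and $g(\hat x)\le(\varphi+f)(\bar x)+\langle x^*,\hat x-\bar x\rangle$.*

**Proof.** *Step 1: normalization.* Dividing by $K$, we may assume that $K=1$. Replace each $f_t$ by a $1$-Lipschitzian extension to $X$ of its restriction to $\mathbb B_r(\bar x)$. Then $f$ is finite and $1$-Lipschitzian on $X$. Subtract $\langle x^*,\cdot-\bar x\rangle$ from $\varphi$, and set $\varphi=\infty$ outside $\mathbb B_r(\bar x)$. We thus have $x^*=0$, and $g_0:=\varphi+f$ satisfies

$$g_0(w)\ge g_0(\bar x)-\varepsilon\|w-\bar x\|\quad\text{for all }w\in X.\tag{3.6}$$

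The changes outside $\mathbb B_r(\bar x)$ do not affect (3.5), since $\rho_k\le1/2$. Define

$$\gamma:=\frac{12}{ck^p},\qquad\beta_j:=\varepsilon^p+(j+1)\gamma,\qquad\sigma:=\Big(\varepsilon^p+\frac{24k^{1-p}}c\Big)^{1/p},\qquad\tau_n:=\frac{cr}{60}\,2^{-n}.$$

For $0\le j\le k$ we have $\beta_j\le\sigma^p\le25/c$, and hence

$$\beta_j^{1/q}\le\sigma^{p-1}\le5/c.\tag{3.7}$$

*Step 2: the construction.* At stage $n$ we have a point $x_n$, a number $b_n>0$, and indices $t_1,\dots,t_j\in T_r(\bar x)$ with $j\le k$. The function

$$g_j:=\varphi+\frac1k\Big((k-j)f+\sum_{i=1}^jf_{t_i}\Big)$$

is required to satisfy

$$G_{\tau_n}(g_j;x_n)\le\beta_j-b_n,\qquad g_j(x_n)\le g_0(\bar x),\qquad\|x_n-\bar x\|\le\frac r4(1-2^{-n}).\tag{3.8}$$

By (3.6), this holds at stage $0$ with $j=0$, $x_0=\bar x$, and $b_0=\gamma$. We stop when $j=k$. If $j<k$, put $a:=\beta_j-b_n\ge0$ and $\theta:=b_n/2$, and distinguish two cases.

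*Case A: $G_{\tau_{n+1}}(g_j;x_n)\le a-\theta$.* Keep the indices, and set $x_{n+1}:=x_n$ and $b_{n+1}:=3b_n/2$. Then (3.8) holds at stage $n+1$.

*Case B: $G_{\tau_{n+1}}(g_j;x_n)>a-\theta$.* Apply Lemma 3.1 to $g_j$ at $x_n$ with $\tau=\tau_{n+1}$, obtaining $z$ and $y=2z-x_n$. By (3.7),

$$\|z-x_n\|\le15\tau_{n+1}/c=\frac r4\,2^{-n-1}.$$

Hence $\|z-\bar x\|\le\frac r4(1-2^{-n-1})$ and $\|y-\bar x\|\le r/4$. Choose $t_{j+1}\in T$ almost active at the extrapolated point $y$, in the sense that

$$f(y)-f_{t_{j+1}}(y)\le\min\Big\{\frac r2,\ \frac{k\tau_{n+1}\gamma}{3p}\Big\}.$$

Then $f_{t_{j+1}}(\bar x)\ge f(y)-3r/4\ge f(\bar x)-r$, so $t_{j+1}\in T_r(\bar x)$.

The function $h:=(f_{t_{j+1}}-f)/k=g_{j+1}-g_j$ is nonpositive and Lipschitzian of rank $2/k$. Therefore

$$\frac p{\tau_{n+1}}\big(h(z)-h(y)\big)\le-\frac{p\,h(y)}{\tau_{n+1}}\le\frac\gamma3,\qquad2c^{1-p}\Big(\frac2k\Big)^p\le\frac8{ck^p}=\frac{2\gamma}3.$$

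Estimate (3.1) now gives

$$G_{\tau_{n+1}}(g_{j+1};z)\le a+\theta+\gamma=\beta_{j+1}-b_n/2.$$

Also $g_{j+1}(z)\le g_j(z)\le g_j(x_n)$. Thus (3.8) holds at stage $n+1$ with $j+1$ indices, $x_{n+1}:=z$, and $b_{n+1}:=b_n/2$.

*Step 3: the number of stages.* Suppose that by stage $n$ Case A has occurred $m$ times and Case B has occurred $j\le k$ times. Then $b_n=(3/2)^m2^{-j}\gamma$. The gap is nonnegative and $\gamma\ge k^{-2}$, so (3.8) implies

$$b_n\le\beta_j\le1+(k+1)\gamma\le(k^2+k+1)\gamma\le3^k\gamma.$$

It follows that $(3/2)^m\le6^k$, and so $m\le5k$. The construction therefore stops at a stage $n\le6k$, at which $G_{\tau_n}(g_k;x_n)\le\sigma^p$.

*Step 4: the subgradient inequality.* Apply Lemma 6.1 to $g_k$ at $x_n$, with $R=\tau_n\sigma^{p-1}$ and $\sigma'=(1+1/k)\sigma$. It gives $\hat x\in\mathbb B_R(x_n)$ such that

$$g_k(\hat x)\le g_0(\bar x)\quad\text{and}\quad0\in\widehat\partial_{\sigma',\,R/(k+1)}\,g_k(\hat x).$$

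By (3.7) we have $R\le r/12$, so $\hat x\in\mathbb B_{r/2}(\bar x)$. Since $\sigma^p\ge1/k$, we also have $\sigma^{p-1}\ge1/k$. Using $60k(k+1)\le2^{7k}$, we get

$$\frac R{k+1}\ge\frac{cr\,2^{-6k}}{60k(k+1)}\ge\rho_kr.$$

Finally, the inequalities $(1+1/k)^p\le1+3/k$, $\varepsilon\le1$, and $1/k\le k^{1-p}$ yield

$$(\sigma')^p\le\varepsilon^p+\frac3k+\frac{96k^{1-p}}c\le\varepsilon^p+\frac{100k^{1-p}}c.$$

This proves (3.5). $\triangle$

We next state the result in terms of the subdifferentials used in [17]. Put

$$C_k(\delta):=\bigcup\big\{\partial f_\lambda(x)\ \big|\ x\in\mathbb B_\delta(\bar x),\ \lambda\in\Delta_k(T_\delta(\bar x))\big\}$$

for small $\delta>0$. By the sum rule, $\partial f_\lambda(x)\subset\sum_t\lambda_t\partial f_t(x)$.

**Corollary 3.3 (regular and limiting subgradients via $k$ functions).** *Let $X$ be $(q,c)$-convex, let all $f_t$ be Lipschitzian of rank $K$ on a common neighborhood of $\bar x$, and let $f(\bar x)<\infty$. Then for all $k\in\mathbb N$ and all small $\delta>0$,*

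$$\widehat\partial f(\bar x)\subset C_k(\delta)+(\eta_k+\delta)\mathbb B^*.$$

*Moreover, for all $k\in\mathbb N$,*

$$\partial f(\bar x)\subset\Big[\bigcap_{\delta>0}\mathrm{cl}^*C_k(\delta)\Big]+\eta_k\mathbb B^*.$$

**Proof.** The first inclusion follows from (2.1) and Theorem 3.2 with $\varphi=0$, $\varepsilon=\min\{\delta,K\}$, and small $r$.

For the second, let $x_n^*\in\widehat\partial f(x_n)$ converge weak* to $x^*$, where $x_n\to\bar x$. Apply the first inclusion at $x_n$ with $\delta=1/n$, and note that

$$T_{1/n}(x_n)\subset T_{1/n+2K\|x_n-\bar x\|}(\bar x).$$

We obtain $x_n^*=u_n^*+e_n^*$, where $\|e_n^*\|\le\eta_k+1/n$ and, for each $\delta>0$, $u_n^*\in C_k(\delta)$ for all large $n$. By reflexivity, a subsequence of $e_n^*$ converges weak* to some $e^*\in\eta_k\mathbb B^*$. Then $x^*-e^*\in\mathrm{cl}^*C_k(\delta)$ for every $\delta$. $\triangle$

Unlike (1.3), our rule does not make the selected functions equal at $\hat x$. No rule with a small norm error can do so.

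**Example 3.4 (equal values exclude norm estimates).** On $X=\ell_2$ consider the $1$-Lipschitzian functions

$$f_n(x):=-\sup_{j\ge n}\big(x_j+j^{-1/2}\big)-\frac1n,\qquad n\in\mathbb N.$$

For each $x$, the numbers $x_j+j^{-1/2}$ tend to zero. Infinitely many of them are positive, because $(j^{-1/2})\notin\ell_2$. Hence $f_n$ is locally the minimum of finitely many affine functions with gradients $-e_j$, and all its limiting subgradients have norm $1$.

Furthermore, $f_n(x)$ increases strictly to $f(x)=0$, so no two of the functions agree at any point. Every combination in (1.3) that obeys the equal-value condition therefore has norm $1$, although $0\in\widehat\partial f(0)$.

## 4 Sharpness and a Characterization of Superreflexivity

To compare Theorem 3.2 with the best possible rule, we consider its simplest case. We allow arbitrary convex weights and impose no activity requirement.

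**Definition 4.1 (modulus of the supremum rule).** *Let $X$ be a Banach space, $k\in\mathbb N$, and $0<\rho\le1/2$. Denote by $\omega_X(k,\rho)$ the infimum of all $\eta>0$ with the following property. For every family of $1$-Lipschitzian functions on $X$ whose supremum is finite and attains its minimum over $\mathbb B$ at the origin, there are $\lambda\in\Delta_k(T)$ and $x\in\frac12\mathbb B$ with $0\in\widehat\partial_{\eta,\rho}f_\lambda(x)$.*

Clearly $\omega_X\le1$. The modulus is nonincreasing in $k$ and nondecreasing in $\rho$.

Lower bounds come from trees. Let $W(k,D)$ be the set of words $w=S_1\cdots S_n$ of length $|w|=n\le D$ whose letters are $k$-element subsets of $\{1,\dots,2k\}$. Join each word $w$ with $|w|<D$ to all its extensions $wS$. This gives a tree rooted at the empty word. We denote its graph distance by $d$. An *$L$-embedding* of the tree, where $L\ge1$, is a map $w\mapsto x_w\in X$ with $x_\emptyset=0$ and

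$$d(w,w')/L\le\|x_w-x_{w'}\|\le d(w,w')\quad\text{for all }w,w'.$$

**Proposition 4.2 (lower bounds from trees).** *If $W(k,D)$ has an $L$-embedding into $X$ and $D>L/\rho$, then $\omega_X(k,\rho)\ge1/(3L)$.*

**Proof.** Let $T=\{1,\dots,2k\}$, and let $Z$ be the finite set of all points $x_w$. For $w=S_1\cdots S_n$ define

$$F_t(x_w):=n-2\,\#\{i\mid t\in S_i\}.$$

Each $F_t$ changes by $\pm1$ along an edge, so it is Lipschitzian of rank $L$ on $Z$. Also $\sum_tF_t=0$ on $Z$. Extend $F_t$ to $X$ with rank $L$, and put

$$g_t:=F_t+2L\operatorname{dist}(\cdot,Z).$$

These functions have rank $3L$. The mean of the $F_t$ has rank $L$ and vanishes on $Z$, so the mean of the $g_t$ is nonnegative. Since $g_t(0)=0$ for all $t$, the origin minimizes $\max_tg_t$.

Take $\|x\|\le1/(2\rho)$ and a $k$-element set $S\subset T$. We claim that there is $y$ with

$$0<\|y-x\|\le1\quad\text{and}\quad g_t(y)\le g_t(x)-\|y-x\|\quad\text{for all }t\in S.\tag{4.1}$$

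If $x\notin Z$, move toward a nearest point of $Z$ by the distance $s=\min\{1,\operatorname{dist}(x,Z)\}$. Each $g_t$ then decreases by at least $2Ls-Ls\ge s$. If $x=x_w$, then $|w|\le L\|x\|<D$, so we may take $y=x_{wS}$. In this case $g_t(y)=g_t(x)-1$ for $t\in S$. The claim follows.

The functions $f_t(x):=\rho\,g_t(x/\rho)/(3L)$ are $1$-Lipschitzian, and the origin minimizes their maximum. Given $\lambda\in\Delta_k(T)$, choose $S$ containing its support. By (4.1), $0\notin\widehat\partial_{\eta,\rho}f_\lambda(x)$ whenever $x\in\frac12\mathbb B$ and $\eta<1/(3L)$. $\triangle$

**Theorem 4.3 (characterization of superreflexive spaces).** *Let $X$ be a Banach space.*

*(i) If $X$ is superreflexive, then there are $C<\infty$ and $q\ge2$ such that*

$$\omega_X(k,\rho)\le C\min\{k,\log_2(1/\rho)\}^{-1/q}\quad\text{for all }k\in\mathbb N,\ 0<\rho\le1/2.\tag{4.2}$$

*Here $q$ can be any exponent for which $X$ has an equivalent $(q,c)$-convex norm.*

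*(ii) If $X$ is not superreflexive, then $\omega_X(k,\rho)\ge1/24$ for all $k$ and $\rho$.*

*In particular, $\inf_{k,\rho}\omega_X(k,\rho)=0$ if and only if $X$ is superreflexive.*

**Proof.** To prove (i), use Pisier's theorem to choose a $(q,c)$-convex norm with $|x|\le\|x\|\le A|x|$. Apply Theorem 3.2 in the norm $|\cdot|$ with $K=A$, $r=1/A$, $\varphi=0$, $x^*=0$, and $\varepsilon=0$. Returning to the original norm, we obtain

$$\omega_X(k,\rho)\le(100/c)^{1/p}A\,m^{-1/q}\quad\text{whenever }1\le m\le k\text{ and }\rho\le c\,2^{-13m}/A.$$

Write $\ell:=\log_2(1/\rho)$. If $\ell\ge2\log_2(A/c)+26$, then $m:=\min\{k,\lceil\ell/26\rceil\}$ is admissible, and (4.2) follows. For the remaining values of $\ell$, which are bounded, use $\omega_X\le1$.

Assertion (ii) follows from Proposition 4.2 and Lemma 6.2(i), with $L=8$ and any $D>8/\rho$. $\triangle$

**Theorem 4.4 (exact order in Hilbert and Lebesgue spaces).** *Let $X$ be an infinite-dimensional Hilbert space, with $q=2$, or an infinite-dimensional space $L^s$, $1<s<\infty$, with $q=\max\{2,s\}$. Then there is $C<\infty$ such that, for all $k\in\mathbb N$ and $0<\rho\le1/2$,*

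$$\frac1{54}\min\{k,\log_2(1/\rho)\}^{-1/q}\le\omega_X(k,\rho)\le C\min\{k,\log_2(1/\rho)\}^{-1/q}.$$

**Proof.** The upper bound is (4.2). For the lower bound, note that for every $n$ there are $u_1,\dots,u_n\in X$ with

$$\tfrac12\|\alpha\|_q\le\Big\|\sum_i\alpha_iu_i\Big\|\le\|\alpha\|_q\quad\text{for all }\alpha\in\mathbb R^n.\tag{4.3}$$

For $q=2$ this follows from Dvoretzky's theorem [3, Chapter 12]. For $q=s>2$, take normalized functions with disjoint supports.

First let $n=2k$, and choose functionals $u_t^*\in X^*$ of norm at most $2$ that are biorthogonal to the $u_t$. The linear functions

$$f_t:=\frac14\Big(u_t^*-\frac1{2k}\sum_{i=1}^{2k}u_i^*\Big),\qquad t=1,\dots,2k,\tag{4.4}$$

have norm at most $1$ and sum zero, so the origin minimizes their maximum. If $S$ has $k$ elements and $v=\sum_{t\in S}u_t$, then $\|v\|\le k^{1/q}$ and $f_t(v)=1/8$ for all $t\in S$. Hence $\|f_\lambda\|\ge k^{-1/q}/8$ for all $\lambda\in\Delta_k(T)$, and so $\omega_X(k,\rho)\ge k^{-1/q}/8$.

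Next let $\ell:=\log_2(1/\rho)\ge1$ and $D:=\lceil\rho^{-7}\rceil\le\rho^{-8}$. Then $2+\ln D\le9\ell$, so Lemma 6.2(ii) gives an $L$-embedding of $W(k,D)$ with $L\le18\ell^{1/q}$. Since $L/\rho\le18\rho^{-2}<D$, Proposition 4.2 yields $\omega_X(k,\rho)\ge\ell^{-1/q}/54$. $\triangle$

In particular, an error of order $k^{-1/2}$ in (1.4) forces the radius to be exponentially small in $k$.

**Remark 4.5 (the role of nonconvexity).** Consider affine functions with bounded slopes on a reflexive space. If their supremum has a local minimum, separation shows that the origin lies in the closed convex hull of the slopes. Maurey's argument [21] then gives an error tending to zero with $k$, and no loss of radius, as soon as $X^*$ has nontrivial Rademacher type.

Some spaces with these properties are not superreflexive. For example, take a separable nonreflexive space of type 2 [11] and form the $\ell_2$-sum of an increasing sequence of its finite-dimensional subspaces with dense union. On this space the rule holds for affine data and, by Theorem 4.3, fails for Lipschitzian data.

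The proof of Theorem 4.3(ii) does use the prescribed radius. We do not know whether a bound on the number of functions alone forces superreflexivity.

## 5 Regularity and Optimality Conditions for Infinite Programs

In Theorems 5.1 and 5.2 we assume that $X$ is $(q,c)$-convex, that all $f_t$ are Lipschitzian of rank $K$ on a common neighborhood of $\bar x$, and that $f(\bar x)=0$. The numbers $\eta_k$ and $\rho_k$ are those of (3.4).

For $b\in\ell_\infty(T)$ put $\Omega(b):=\{x\mid f_t(x)\le b_t\text{ for all }t\in T\}$. The constraint system is *metrically regular at $\bar x$ with rate $\kappa>0$* if there is $\delta>0$ such that

$$\kappa\operatorname{dist}(x,\Omega(b))\le\sup_{t\in T}\big(f_t(x)-b_t\big)_+\quad\text{for all }x\in\mathbb B_\delta(\bar x),\ \|b\|_\infty\le\delta.\tag{5.1}$$

Let $\kappa_\infty$ be the supremum of these rates, with $\kappa_\infty:=0$ if there are none. This property is studied by means of coderivatives in [6] for linear systems and in [18] for Lipschitzian cone constraints.

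We compare $\kappa_\infty$ with a quantity that involves only $k$ constraints at a time. For a finite nonempty set $S\subset T$, define the *joint descent rate*

$$d_S(x):=\limsup_{y\to x,\ y\ne x}\frac{\big[\min_{t\in S}\big(f_t(x)-f_t(y)\big)\big]_+}{\|y-x\|},$$

and put

$$\kappa_k:=\sup_{\delta>0}\,\inf\big\{d_S(x)\ \big|\ x\in\mathbb B_\delta(\bar x),\ S\subset T_\delta(\bar x),\ 1\le\#S\le k\big\}\le K.$$

**Theorem 5.1 (dimension-free Helly theorem for metric regularity).** *Under the assumptions of this section,*

$$\kappa_\infty^p\le\kappa_k^p\le\kappa_\infty^p+\eta_k^p\quad\text{for all }k\in\mathbb N.\tag{5.2}$$

*In particular, the whole system is metrically regular at $\bar x$ as soon as $\kappa_k>\eta_k$ for one value of $k$. In a Hilbert space, $0\le\kappa_k^2-\kappa_\infty^2\le100K^2/k$.*

**Proof.** All radii below are taken so small that the corresponding balls lie in the Lipschitz neighborhood.

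To prove the first inequality, suppose that (5.1) holds, and put $\delta':=\delta/(K+2)$. Take $x\in\mathbb B_{\delta'}(\bar x)$, a finite nonempty set $S\subset T_{\delta'}(\bar x)$, and $0<\alpha\le\delta'$. Define $b_t:=f_t(x)-\alpha$ for $t\in S$ and $b_t:=f_t(x)_+$ otherwise. Then $\|b\|_\infty\le\delta$, and the right-hand side of (5.1) equals $\alpha$. Hence there is $y\in\Omega(b)$ with $\|y-x\|\le(1+\alpha)\alpha/\kappa$. It satisfies $f_t(x)-f_t(y)\ge\alpha$ for all $t\in S$. Letting $\alpha\downarrow0$ gives $d_S(x)\ge\kappa$, and thus $\kappa_k\ge\kappa_\infty$.

For the second inequality it suffices to prove (5.1) for each $\kappa>0$ with $\kappa':=(\kappa^p+\eta_k^p)^{1/p}<\kappa_k$. Note that then $\kappa\le K$. Choose $\delta>0$ such that

$$d_S(x)>\kappa'\quad\text{whenever }x\in\mathbb B_\delta(\bar x),\ S\subset T_\delta(\bar x),\ 1\le\#S\le k.\tag{5.3}$$

Put $\delta':=\delta/(3K+2)$ and $\psi_b:=\sup_t(f_t-b_t)$. We claim that

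$$0\notin\widehat\partial_{\kappa,r}\psi_b(u)\quad\text{whenever }u\in\mathbb B_{\delta'}(\bar x),\ \|b\|_\infty\le\delta',\ 0<r\le\delta'.\tag{5.4}$$

If not, apply Theorem 3.2 to the functions $f_t-b_t$ at $u$. It gives $\hat x\in\mathbb B_\delta(\bar x)$ and indices $t_1,\dots,t_k$ with

$$0\in\widehat\partial_{\kappa',\rho_kr}\Big(\frac1k\sum_if_{t_i}\Big)(\hat x)\quad\text{and}\quad f_{t_i}(u)-b_{t_i}\ge\psi_b(u)-Kr.$$

Since $\psi_b(u)\ge-(K+1)\delta'$, the second relation gives $f_{t_i}(\bar x)\ge-(3K+2)\delta'=-\delta$. The first gives $d_S(\hat x)\le\kappa'$ for $S=\{t_1,\dots,t_k\}$. This contradicts (5.3) and proves (5.4).

Now choose $\delta''>0$ with $\delta''\big(1+(K+1)/\kappa\big)\le\delta'$. Let $x\in\mathbb B_{\delta''}(\bar x)$ and $\|b\|_\infty\le\delta''$, so that $\psi_b(x)_+\le(K+1)\delta''$. Ekeland's principle gives a point $u$ that minimizes $(\psi_b)_++\kappa\|\cdot-u\|$ over $\mathbb B_\delta(\bar x)$ and satisfies $\kappa\|u-x\|\le\psi_b(x)_+$. In particular, $u\in\mathbb B_{\delta'}(\bar x)$. If $\psi_b(u)>0$, then $0\in\widehat\partial_{\kappa,r}\psi_b(u)$ for small $r$, contrary to (5.4). Hence $u\in\Omega(b)$, and (5.1) holds with $\delta''$ in place of $\delta$. $\triangle$

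In the spaces of Theorem 4.4 the order of the error in (5.2) is optimal, since the system (4.4) has $\kappa_\infty=0$ and $\kappa_k\ge k^{-1/q}/8$.

The Generalized PMFCQ of [17, Definition 5.3] asks for one descent direction common to all almost active constraints. The condition $\kappa_k>\eta_k$ lets the direction depend on both the point and the subsystem. By (5.2), it holds for some $k$ exactly when the system is metrically regular.

**Theorem 5.2 (multiplier rules with $k$ constraints).** *Under the assumptions of this section, let $\bar x$ be a local minimizer of (1.1), and let $\varphi$ be Lipschitzian of rank $K$ around $\bar x$.*

*(i) For every sufficiently small $r>0$ and every $k\in\mathbb N$, there are $\hat x\in\mathbb B_{r/2}(\bar x)$, $\lambda_0\ge0$, and $\lambda\in\mathbb R^T_+$ supported on at most $k$ elements of $T_{Kr}(\bar x)$ such that*

$$\lambda_0+\sum_t\lambda_t=1\quad\text{and}\quad0\in\widehat\partial_{\eta_k,\,\rho_kr}(\lambda_0\varphi+f_\lambda)(\hat x).$$

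*(ii) Suppose that $\kappa_m>\eta_m$ for some $m$, and let $M>K(\kappa_m^p-\eta_m^p)^{-1/p}$. Then for every sufficiently small $r>0$ and every $k\in\mathbb N$, there are $\hat x\in\mathbb B_{r/2}(\bar x)$ and $\lambda\in\mathbb R^T_+$ supported on at most $k$ elements of $T_{Kr}(\bar x)$ such that*

$$\sum_t\lambda_t\le M\quad\text{and}\quad0\in\widehat\partial_{M\eta_k,\,\rho_kr}(\varphi+f_\lambda)(\hat x).$$

*In particular, $0\in\partial\varphi(\hat x)+\sum_t\lambda_t\partial f_t(\hat x)+M\eta_k\mathbb B^*$.*

**Proof.** The point $\bar x$ locally minimizes $\max\{\varphi-\varphi(\bar x),f\}$. Assertion (i) is Theorem 3.2 with $x^*=0$, $\varepsilon=0$, and no additional function, applied to the family $\{f_t\}$ enlarged by $\varphi-\varphi(\bar x)$.

In (ii), Theorem 5.1 gives $K/M<\kappa_\infty$, so (5.1) holds with $\kappa=K/M$. For $x$ near $\bar x$, almost nearest feasible points are also near $\bar x$. Hence

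$$\varphi(x)\ge\varphi(\bar x)-K\operatorname{dist}(x,\Omega(0))\ge\varphi(\bar x)-Mf(x)_+.$$

Thus $\bar x$ locally minimizes $\varphi+Mf_+$. Apply Theorem 3.2 to $\varphi$ and the family formed by the functions $Mf_t$ and the zero function, which has rank $MK$. The last inclusion follows from (2.1) and the sum rule. $\triangle$

In Euclidean spaces, Lemma 3.1 also shows that a given multiplier can be thinned by random sampling without moving the point. The resulting estimate is one-sided and pointwise, but it needs nothing beyond Lipschitz continuity. Two-sided uniform laws of large numbers for limiting subdifferentials are obtained in [22] under further assumptions.

**Theorem 5.3 (Maurey's lemma for limiting subdifferentials).** *Let $X=\mathbb R^n$ carry the Euclidean norm, let $\varphi$ be Lipschitzian around $\bar x$, and let the $f_t$ be Lipschitzian of rank $K$ around $\bar x$. Let $\lambda$ be a finitely supported probability on $T$, and draw $t_1,\dots,t_k$ independently from $\lambda$. Then*

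$$\mathbb E\,\operatorname{dist}^2\Big(0,\partial\Big(\varphi+\frac1k\sum_{i=1}^kf_{t_i}\Big)(\bar x)\Big)\le\operatorname{dist}^2\big(0,\partial(\varphi+f_\lambda)(\bar x)\big)+\frac{8K^2}k.$$

**Proof.** After extension we may assume that the functions are Lipschitzian on $\mathbb R^n$ with the same ranks. For a Lipschitzian function $g$ put $s(g):=\operatorname{dist}^2(0,\partial g(\bar x))$. We first show that

$$s(g)=\liminf_{x\to\bar x,\ \tau\downarrow0}G_\tau(g;x).\tag{5.5}$$

The inequality "$\le$" follows from Lemma 6.1, inclusion (2.1), and the closedness of the graph of $\partial g$ in finite dimensions.

For the converse, let $x^*\in\widehat\partial g(x)$ and $\sigma>\|x^*\|$. Then $g(x)-g(w)\le\sigma\|w-x\|$ on some ball around $x$. Outside that ball, $g(x)-g(w)\le\pi_\tau(w-x)$ for all small $\tau$, because $g$ is Lipschitzian. Hence $G_\tau(g;x)\le\sigma^2$ for small $\tau$. Applying this along regular subgradients that converge to a shortest element of $\partial g(\bar x)$ proves (5.5).

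For $t$ in the support of $\lambda$, let $h_t:=(f_t-f_\lambda)/k$. These functions have rank $2K/k$, and $\sum_t\lambda_th_t=0$. Fix $g$ and $\theta>0$, and choose $x_i\to\bar x$ and $\tau_i\downarrow0$ with $G_{2\tau_i}(g;x_i)\to s(g)$. By (5.5), for large $i$ we have

$$G_{2\tau_i}(g;x_i)\le s(g)+\theta\quad\text{and}\quad G_{\tau_i}(g;x_i)>s(g)-\theta.$$

Apply Lemma 3.1 with $a=s(g)+\theta$ and with $2\theta$ in place of $\theta$. It gives points $z_i\to\bar x$ that do not depend on $t$. When (3.1) is averaged over $t$, the difference quotients cancel, and so

$$\sum_t\lambda_tG_{\tau_i}(g+h_t;z_i)\le s(g)+3\theta+8K^2/k^2.$$

Letting $i\to\infty$ and then $\theta\downarrow0$, we obtain from (5.5) that

$$\sum_t\lambda_ts(g+h_t)\le s(g)+8K^2/k^2.$$

Apply this to $g=\varphi+f_\lambda+h_{t_1}+\dots+h_{t_j}$ for $j=0,\dots,k-1$, take expectations, and add the resulting inequalities. $\triangle$

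## 6 Two Technical Lemmas

The first lemma converts a bound on the proximal gap into a subgradient inequality with an explicit radius.

**Lemma 6.1 (from gaps to subgradients).** *Let $g\colon X\to(-\infty,\infty]$ be lower semicontinuous and finite at $x$. Suppose that $G_\tau(g;x)\le\sigma^p$, where $0<\sigma<\sigma'$, and put $R:=\tau\sigma^{p-1}$. Then there is $\hat x\in\mathbb B_R(x)$ with*

$$g(\hat x)\le g(x)\quad\text{and}\quad0\in\widehat\partial_{\sigma',\,(1-\sigma/\sigma')R}\,g(\hat x).$$

**Proof.** Since $(p-1)q=p$, every $w\in\mathbb B_R(x)$ satisfies

$$g(w)\ge g(x)-\tau\sigma^p/p-\tau\sigma^p/q=g(x)-\sigma R.$$

Ekeland's principle gives a point $\hat x\in\mathbb B_R(x)$ that minimizes $g+\sigma'\|\cdot-\hat x\|$ over $\mathbb B_R(x)$ and satisfies $g(\hat x)+\sigma'\|\hat x-x\|\le g(x)$. Therefore $\|\hat x-x\|\le\sigma R/\sigma'$, and the ball of radius $(1-\sigma/\sigma')R$ around $\hat x$ lies in $\mathbb B_R(x)$. $\triangle$

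The embeddings in the second lemma are due to Bourgain [5]; see also Matoušek [15] for general $q$. We verify the estimates because we need constants that do not depend on the branching of the tree.

**Lemma 6.2 (embeddings of trees).** *Let $k,D\in\mathbb N$.*

*(i) If $X$ is not superreflexive, then $W(k,D)$ has an $8$-embedding into $X$.*

*(ii) If $q\ge2$ and $X$ contains vectors satisfying (4.3) for every $n$, then $W(k,D)$ has an $L$-embedding into $X$ with $L=6(2+\ln D)^{1/q}$.*

**Proof.** Write $v\preceq w$ when $v$ is a nonempty initial segment of $w$. For distinct words $w,w'$ with $|w|\ge|w'|$, let $a$ be the number of words $v$ with $v\preceq w$ and $v\not\preceq w'$, and let $v_0$ be the shortest of them. Then $a\ge d(w,w')/2$.

To prove (i), list the nonempty words in depth-first order. Assign to them, in this order, vectors $u_v$ as in (2.3), and put $x_w:=\sum_{v\preceq w}u_v$. Each edge has length at most $1$, so $\|x_w-x_{w'}\|\le d(w,w')$.

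The words that begin with $v_0$ form an interval of the list. Taking one functional from (2.3), or a difference of two, we find $u^*$ with $\|u^*\|\le2$ such that $\langle u^*,u_v\rangle$ equals $1/2$ on this interval and $0$ outside it. Thus $\langle u^*,x_w-x_{w'}\rangle=a/2$, and

$$\|x_w-x_{w'}\|\ge a/4\ge d(w,w')/8.$$

To prove (ii), index vectors satisfying (4.3) by the nonempty words, put $H:=(2+\ln D)^{1/q}$, and define

$$x_w:=\frac1H\sum_{v\preceq w}\big(|w|-|v|+1\big)^{1/p}u_v.$$

Since $(i+1)^{1/p}-i^{1/p}\le i^{-1/q}$, every edge satisfies

$$\|x_{wS}-x_w\|^q\le H^{-q}\Big(1+\sum_{i=1}^{D-1}\frac1i\Big)\le1.$$

This gives the upper estimate. The $a$ words counted above contribute to $x_w$ but not to $x_{w'}$. Using (4.3), $q/p=q-1$, and $q^{1/q}\le3/2$, we conclude that

$$\|x_w-x_{w'}\|\ge\frac1{2H}\Big(\sum_{i=1}^ai^{q-1}\Big)^{1/q}\ge\frac a{2Hq^{1/q}}\ge\frac{d(w,w')}{6H}.\qquad\triangle$$
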